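\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OP}{\mathit{OP}}
\newcommand{\GR}{\mathit{GR}}

\begin{document}
\title{Ranking Bids Once for Every Supply\\
in Multi-Unit Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A greedy algorithm for a multi-unit combinatorial auction ranks the bids and
accepts each one that still fits. We ask how good a single ranking can be if
it may be computed from all the bids, but must serve every supply of at most
$k_j$ units of each commodity $j$. Let $k_1\ge\dots\ge k_n\ge1$,
$k=\sum_j k_j\ge2$ and $\ell=k-k_1+1$. We show that the best worst-case
approximation ratio of a deterministic ranking is, within absolute constant
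factors,
\[
\exp\Bigl(\frac{\ln k\,\ln\ell}{\ln k+\ln\ell}\Bigr),
\]
and we give a rule that attains it. This connects the $\sqrt k$ guarantee of
Gonen and Lehmann with the constant guarantee known for one knapsack of
unknown capacity. For random rankings, with the supply chosen independently of
the random choices and the number of commodities fixed, the best ratio is
$\Theta(\max_j(1+\log k_j)^{j-1})$.
\end{abstract}

\noindent\textbf{Keywords:} Combinatorial Auctions, Greedy Algorithms,
Unknown Capacity

\section{Multi-unit auctions with an unknown supply}
\label{sec:auctions}
Bids often have to be ranked before it is known how much there is to allocate:
\begin{itemize}
\item a branch-and-bound search may sort the bids at its start, and then use
that order at nodes with very different sets of unallocated items, and
\item a seller may fix a priority list before learning how many units will be
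delivered.
\end{itemize}
This work determines what is lost by ranking only once.

There are $n$ commodities, and at most $k_j$ identical units of commodity $j$.
We number the commodities so that $k_1\ge\dots\ge k_n\ge1$, and assume that
$k=\sum_j k_j\ge2$. A bid
$a=\langle q(a,1),\dots,q(a,n),p(a)\rangle$ offers a price $p(a)>0$ for
$q(a,j)$ units of each commodity $j$. The $q(a,j)$ are integers, not all zero,
with $0\le q(a,j)\le k_j$. A set of bids is always finite and may contain
several copies of the same bid.

A \emph{supply} is an integer vector $s$ with $0\le s_j\le k_j$. A set of bids
is \emph{conflict-free} for $s$ if it requests at most $s_j$ units of each
commodity $j$. The largest total price of such a set is $\opt(s)$. Given a
\emph{ranking}, i.e., a linear order of the bids, the greedy algorithm goes
through all the bids in order. It accepts a bid if the units still unallocated
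suffice for it, and rejects it otherwise.

Gonen and Lehmann~\cite{GL}, extending~\cite{LOS}, showed that ranking by
\begin{equation}
\label{eq:GL}
p(a)\Big/\sqrt{\textstyle\sum_j q(a,j)}
\end{equation}
gives a $\sqrt k$-approximation, and that no deterministic criterion that looks
at each bid separately does better. They had allowed the criterion to depend on
the unallocated items, and found it surprising that the optimal one does not.
Thus the single ranking~(\ref{eq:GL}) is a $\sqrt k$-approximation for all
supplies at once. We take this property as our requirement and drop the
restriction to separate bids. If we may study the whole set of bids for as long
as we wish, can we find one ranking with a better guarantee for all supplies?

\section{Ranking once and for all}
\label{sec:once}
\begin{definition}
A ranking has \emph{ratio} $c$ if, for every supply $s$, the greedy algorithm
obtains at least $\opt(s)/c$. A random ranking has ratio $c$ if, for every
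supply $s$, it obtains at least $\opt(s)/c$ in expectation. We denote by
$D=D(k_1,\dots,k_n)$ the supremum, over all sets of bids, of the best ratio of
a ranking of that set. We define $R=R(k_1,\dots,k_n)$ in the same way for
random rankings.
\end{definition}

By~\cite{GL}, $R\le D\le\sqrt k$. The lower bound of~\cite{GL} does not apply
to $D$, since it relies on the ranking being unable to tell two sets of bids
apart. Indeed, for one commodity our problem is that of packing a knapsack of
unknown capacity, and Disser, Klimm, Megow and Stiller~\cite{DKMS} showed that
then $D\le2$.

The problem with one capacity has also been studied for submodular objectives
and random policies~\cite{KSF}, and with packing that stops at the first
rejection~\cite{MM}. A known capacity together with an unknown bound on the
number of items is considered in~\cite{KMS,KT}. For $n\ge2$ we know of no
earlier general upper bound on $D$ or $R$ other than $\sqrt k$, and of no
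earlier lower bound that grows with the number of units when $n$ is fixed.

Logarithms are in base $2$. Put
\begin{equation}
\label{eq:rho}
\ell=k-k_1+1,\qquad
\alpha=\frac{\log\ell}{\log k+\log\ell},\qquad
\rho=k^{\alpha}=\ell^{1-\alpha},
\end{equation}
so that $0\le\alpha\le1/2$ and $\sqrt\ell\le\rho\le\min(\ell,\sqrt k)$. Put also
\begin{equation}
\label{eq:Lambda}
\Lambda=\max_{1\le j\le n}\Bigl(1+\frac{\log k_j}{j}\Bigr)^{j-1}.
\end{equation}
In Sections~\ref{sec:det} and~\ref{sec:rand} we shall prove that, for all
$k_1,\dots,k_n$,
\[
\rho/6\le D\le18\rho+9
\qquad\text{and}\qquad
25^{-n}\Lambda\le R\le25^{n}\Lambda .
\]
Some special cases show what these bounds mean.
\begin{itemize}
\item If no commodity holds more than, say, nine tenths of the units, then
$D=\Theta(\sqrt k)$. Already for two equally plentiful commodities, knowledge
of all the bids and unlimited computation improve on~(\ref{eq:GL}) by at most a
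constant factor.
\item For two commodities with $m^\gamma$ and $m$ units, $\gamma\ge1$, we have
$D=\Theta(m^{\gamma/(\gamma+1)})$. The earlier guarantee is of order
$m^{\gamma/2}$.
\item However large $k_1$ is, $D=O(\ell)$.
\item For a fixed number $n$ of commodities with $m\ge2$ units each,
$R=\Theta(\log^{n-1}m)$, whereas $D=\Theta(\sqrt m)$.
\end{itemize}

\section{Choosing the next bid}
\label{sec:rule}
An example explains the exponent in~(\ref{eq:rho}). Take two commodities with
$m^\gamma$ and $m$ units, where $\gamma$ is a positive integer. For
$i=0,\dots,\gamma$, take $m$ copies of the bid
$\langle m^i,1,m^{i/(\gamma+1)}\rangle$, said to be of type $i$. If a bid of
type $i\ge1$ is ranked first, then at the supply $(m^i,m)$ it shuts out $m$
bids of type $i-1$. If a bid of type $0$ is ranked first, then at the supply
$(m^\gamma,1)$ it shuts out a bid of type $\gamma$. In each case nothing else
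is accepted, and a factor $m^{\gamma/(\gamma+1)}$ is lost.

The example suggests that units of the first commodity should be counted with
the exponent $\alpha$. The other units will be counted with the exponent
$1-\alpha$. For a bid $a$, let
\[
x(a)=q(a,1),\qquad t(a)=\sum_{j\ge2}q(a,j),
\]
and define its \emph{weight}, \emph{score} and \emph{density} by
\begin{equation}
\label{eq:score}
w(a)=\max\bigl(x(a)^\alpha,\,t(a)^{1-\alpha}\bigr),\qquad
r(a)=\frac{p(a)}{w(a)},\qquad
d(a)=\frac{p(a)}{x(a)} .
\end{equation}
Here $0^0=0$, and $d(a)=\infty$ if $x(a)=0$. Notice that $1\le w(a)\le\rho$.

Sorting by score cannot be enough, because of the lower bound of~\cite{GL}. The
difficulty comes from the \emph{pure} bids, those with $t(a)=0$. A conflict-free
set contains fewer than $\ell$ bids that are not pure, but it may contain $k_1$
pure ones. A bid with a high score must therefore sometimes wait for a large
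group of small pure bids. Say that $b$ \emph{undercuts} $a$ if
\[
b\text{ is pure},\qquad x(b)\le x(a)/2,\qquad d(b)>d(a).
\]

\begin{definition}
\label{def:rule}
The \emph{waiting rule} lists the bids one at a time. A bid $a$ that is not yet
listed is \emph{eligible} if the unlisted bids that undercut it have a total
price of at most $\rho\,r(a)$. At each step an eligible bid of highest score is
listed, ties being broken arbitrarily.
\end{definition}

An unlisted bid with the least $x$ is always eligible, so the rule produces a
ranking. The eligibility test is modeled on the swap items of~\cite{DKMS},
which are the items worth more than all smaller and denser items together. Our
test counts only unlisted pure bids, and its threshold involves the score.

\section{Theoretical considerations: deterministic rankings}
\label{sec:det}
We begin with the negative result. As in the lower bounds of~\cite{GL,DKMS},
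the first bid of the ranking is enough to cause the loss.

\begin{theorem}
\label{the:detlower}
For all $k_1,\dots,k_n$, there is a set of bids no ranking of which has a ratio
smaller than $\rho/6$.
\end{theorem}
\begin{proof}
If $n=1$, then $\rho=1$ and there is nothing to prove. Otherwise we split the
commodities into two groups, with $K_1$ and $K_2$ units, such that
\[
K_1\ge k/2\ge K_2\ge\ell/3 .
\]
If $k_1\ge k/2$, the first group is commodity $1$, and $K_2=\ell-1\ge\ell/2$.
If $k_1<k/2$, take the shortest initial segment of the commodities with at
least $k/3$ units. It has at most $2k/3$ units: either it consists of commodity
$1$ alone, or every $k_j$ is below $k/3$. The segment and its complement then
both have at least $k/3\ge\ell/3$ units, and we call the larger one the first
group.

Consider every request vector that has $x\ge1$ units in the first group and
$t\ge1$ units in the second. Include $k$ bids with that request, at the price
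$\max(x^\alpha,t^{1-\alpha})$. Given a ranking, let $a$ be its first bid, and
let $x$ and $t$ refer to $a$. In one of the groups we shall supply exactly the
units that $a$ requests, and in the other group all units. The greedy algorithm
then accepts $a$ and nothing else.

Suppose that $p(a)=t^{1-\alpha}$, and restrict the second group. Since
$t\le K_2\le K_1$, there is a conflict-free set of $t$ bids, each with one unit
of the second group and $\lfloor K_1/t\rfloor\ge k/(4t)$ units of the first.
Its value is at least $t\,(k/(4t))^\alpha\ge\rho\,p(a)/2$.

Suppose that $p(a)=x^\alpha$, and restrict the first group. If $x\ge K_2$,
there is a conflict-free set of $K_2$ bids, each with one unit of the second
group and $\lfloor x/K_2\rfloor\ge x/(2K_2)$ units of the first. Its value is at
least
\[
2^{-\alpha}K_2^{1-\alpha}x^\alpha\ge
2^{-\alpha}(\ell/3)^{1-\alpha}x^\alpha\ge\rho\,p(a)/3 .
\]
If $x<K_2$, there is a conflict-free set of $x$ bids, each with one unit of the
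first group and $\lfloor K_2/x\rfloor\ge\ell/(6x)$ units of the second. Its
value is at least $x\,(\ell/(6x))^{1-\alpha}\ge\rho\,p(a)/6$.
\end{proof}

The rule of Section~\ref{sec:rule} meets this bound up to a constant factor.

\begin{theorem}
\label{the:detupper}
For all $k_1,\dots,k_n$ and every set of bids, the ranking produced by the
waiting rule has ratio $18\rho+9$.
\end{theorem}

We need two lemmas. The first, a counterpart of Lemma~6 of~\cite{DKMS}, limits
the value of the dense pure bids that any one bid can precede.

\begin{lemma}
\label{le:dense}
For every bid $g$, the pure bids that are listed after $g$ and have density
greater than $2d(g)$ have a total price of at most $\rho\,r(g)$.
\end{lemma}
\begin{proof}
Let $F$ be the set of these bids. We may assume that $x(g)>0$, since otherwise
$F$ is empty. Consider the step at which $g$ is listed. As $g$ is eligible, it
is enough to show that every member of $F$ undercuts $g$.

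If not, choose $b\in F$ with $x(b)>x(g)/2$ and, subject to this, with $x(b)$
minimal. Since $b$ is pure,
\[
r(b)=d(b)\,x(b)^{1-\alpha}>2d(g)\,(x(g)/2)^{1-\alpha}
\ge d(g)\,x(g)^{1-\alpha}\ge r(g).
\]
An unlisted bid $b'$ that undercuts $b$ is pure and has $d(b')>2d(g)$, so it
belongs to $F$. It also has $x(b')<x(b)$, and so, by the choice of $b$, it
undercuts $g$. The total price of all such $b'$ is thus at most
$\rho\,r(g)<\rho\,r(b)$. Hence $b$ is eligible and has a higher score than $g$,
a contradiction.
\end{proof}

Fix a supply $s$. Let $\GR$ be the set of accepted bids and $\beta$ its value.
We extend $p$, $w$, $x$ and $t$ to sets of bids by summation. By subadditivity,
every set $G$ of bids satisfies
\begin{equation}
\label{eq:subadd}
w(G)\ge\max\bigl(x(G)^\alpha,\,t(G)^{1-\alpha}\bigr).
\end{equation}
A conflict-free set $A$ has $x(A)\le s_1$ and $t(A)\le\ell$. Bounding the
maximum in~(\ref{eq:score}) by a sum and using H\"older's inequality, we get
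\begin{equation}
\label{eq:holder}
w(A)\le|A|^{1-\alpha}s_1^\alpha+|A|^\alpha\rho .
\end{equation}

Call a bid \emph{overtaken} if it is preceded by an accepted bid of strictly
smaller score. The second lemma treats the bids that are not overtaken. Its
count of the bids blocked by one commodity is taken from~\cite{GL}.

\begin{lemma}
\label{le:inorder}
Let $A$ be a conflict-free set of at most $\ell$ rejected bids, none of them
overtaken. Then $p(A)\le5\rho\beta$.
\end{lemma}
\begin{proof}
For $\theta>0$, let $A_\theta$ and $G_\theta$ be the sets of bids of score at
least $\theta$ in $A$ and in $\GR$. Since
$p(A)=\int_0^\infty w(A_\theta)\,d\theta$ and
$\beta=\int_0^\infty w(G_\theta)\,d\theta$, it suffices to show that
$w(A_\theta)\le5\rho\,w(G_\theta)$.

Let $y_j\le s_j$ be the number of units of commodity $j$ requested by
$G_\theta$. If $o\in A_\theta$, all bids accepted before $o$ belong to
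$G_\theta$. We may therefore attach $o$ to a commodity $j$ for which
$q(o,j)\ge s_j-y_j+1\ge1$. Let $m_j$ be the number of bids attached to $j$. If
$m_j\ge1$, then $s_j\ge(s_j-y_j+1)+(m_j-1)$, because $A$ is conflict-free. Thus
$m_j\le y_j$ in all cases.

At most $t(G_\theta)$ bids are attached to the commodities $j\ge2$. We have
$s_1^\alpha\le\rho$ and $\alpha\le1-\alpha$. By~(\ref{eq:holder})
and~(\ref{eq:subadd}), the weight of these bids is at most
$2\rho\,t(G_\theta)^{1-\alpha}\le2\rho\,w(G_\theta)$.

Consider the bids attached to commodity $1$. If $m_1=1$, then $G_\theta$ is not
empty, and the weight of the attached bid is at most
$\rho\le\rho\,w(G_\theta)$. If $m_1\ge2$, then $2(s_1-y_1)<s_1$, that is,
$s_1<2y_1$. As $m_1\le\min(\ell,y_1)$, their weight is at most
\[
\ell^{1-\alpha}(2y_1)^\alpha+y_1^\alpha\rho\le3\rho\,y_1^\alpha
\le3\rho\,w(G_\theta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:detupper}]
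Let $\OP$ be an optimal solution for $s$. Call a bid \emph{light} if it is pure
and requests at most $s_1/2$ units. The set $\OP$ has at most $\ell-1$ bids
that are not pure, and at most one pure bid that is not light. So at most
$\ell$ bids of $\OP$ are not light.

If some light bid is rejected, let $u$ be the first such bid, and let $H$ be
the set of bids accepted before $u$. Only commodity $1$ can cause the rejection
of $u$, and so
\begin{equation}
\label{eq:half}
x(H)>s_1/2 .
\end{equation}
We put each bid $o\in\OP\setminus\GR$ into the first of the following five
classes that applies to it.

\medskip\noindent
\emph{Class 1: $x(o)>0$ and $d(o)\le8\beta/s_1$.}
These bids request at most $s_1$ units of commodity $1$. Their total price is
at most $8\beta$.

\medskip\noindent
\emph{Class 2: $o$ is light.}
If this class is not empty, $u$ exists. Let $g$ be a bid of least density in
$H$. By~(\ref{eq:half}), $d(g)\le2\beta/s_1$. A bid of the class comes no
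earlier than $u$, and hence after $g$. Its density exceeds
$8\beta/s_1>2d(g)$. By Lemma~\ref{le:dense}, the total price of the class is at
most $\rho\,r(g)\le\rho\,p(g)\le\rho\beta$.

\medskip\noindent
\emph{Class 3: $r(o)\le2\beta/\rho$.}
This class and the next two contain no light bids, so each has at most $\ell$
members. By~(\ref{eq:holder}), the weight of this class is at most
$\ell^{1-\alpha}k^\alpha+\ell^\alpha\rho\le2\rho^2$. Its total price is at most
$4\rho\beta$.

\medskip\noindent
\emph{Class 4: $o$ is not overtaken.}
By Lemma~\ref{le:inorder}, the total price is at most $5\rho\beta$.

\medskip\noindent
\emph{Class 5: all other bids.}
We claim that every bid $o$ of this class satisfies
\begin{equation}
\label{eq:claim}
x(o)\ge1\qquad\text{and}\qquad r(o)\le4\beta/s_1^\alpha .
\end{equation}
A bid of smaller score was listed before $o$, so at that step $o$ was not
eligible. Let $S$ be the set of all bids that undercut $o$. Since $o$ is not in
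Class~3,
\[
p(S)>\rho\,r(o)>2\beta .
\]
In particular $S$ is not empty, and so $x(o)\ge1$. As $o$ is not in Class~1, it
follows that $d(o)>8\beta/s_1$.

Every member of $S$ is light, because $x(o)\le s_1$. Not all of them are
accepted, because $p(S)>\beta$. So $u$ exists. The members of $S$ listed before
$u$ are accepted. The others come after every bid of $H$, and their total price
is at least $p(S)-\beta>\rho\,r(o)/2$. They are pure and denser than $o$.
Lemma~\ref{le:dense} now shows that
\[
r(g)>r(o)/2\quad\text{for every $g$ in}\quad
H'=\{g\in H: d(g)\le d(o)/2\}.
\]
The bids of $H\setminus H'$ have density greater than $4\beta/s_1$ and total
price at most $\beta$. Thus $x(H\setminus H')\le s_1/4$, and~(\ref{eq:half})
gives $x(H')>s_1/4$. By~(\ref{eq:subadd}),
\[
\beta\ge\frac{r(o)}2\,w(H')\ge\frac{r(o)}2\Bigl(\frac{s_1}4\Bigr)^\alpha
\ge\frac{r(o)\,s_1^\alpha}4 ,
\]
which proves~(\ref{eq:claim}).

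By the first part of~(\ref{eq:claim}), the class has at most $\min(\ell,s_1)$
members. By~(\ref{eq:holder}), its weight is at most $2\rho\,s_1^\alpha$. By
the second part of~(\ref{eq:claim}), its total price is at most $8\rho\beta$.

\medskip
Adding $p(\OP\cap\GR)\le\beta$ to the five bounds, we conclude that
\[
\opt(s)\le\beta+8\beta+(1+4+5+8)\rho\beta=(18\rho+9)\beta .\qedhere
\]
\end{proof}

\begin{corollary}
\label{co:det}
$D=\Theta(\rho)$, with constants that depend neither on $n$ nor on the $k_j$.
\end{corollary}

\section{Theoretical considerations: random rankings}
\label{sec:rand}
The supply in Theorem~\ref{the:detlower} is chosen after the first bid is
known, so that proof says little about random rankings. A random ranking faces
a different obstacle: it has to guess the proportions in which the commodities
will be available.

\begin{theorem}
\label{the:randlower}
For all $k_1,\dots,k_n$, there is a set of bids no random ranking of which has
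a ratio smaller than $25^{-n}\Lambda$.
\end{theorem}
\begin{proof}
Let $j$ attain the maximum in~(\ref{eq:Lambda}). Only the first $j$ commodities
will be requested or supplied. Put
\[
\lambda=4^j,\qquad m=\Bigl\lfloor\frac{\log k_j}{6j}\Bigr\rfloor,\qquad
N=\lambda^{2m},
\]
so that $N\lambda^m\le k_j$. Let $V$ be a largest subset of $\{0,\dots,m\}^j$
whose members all have the same sum of coordinates, and call this sum $\sigma$.
There are $jm+1$ possible sums, and therefore
\[
(m+1)^{j-1}/j\le|V|\le(m+1)^j\le\lambda^m .
\]
For each $v\in V$ include $N$ bids of price $1$, each requesting
$\lambda^{v_i}$ units of every commodity $i\le j$. Let $s^v$ be the supply with
$s^v_i=N\lambda^{v_i}$ for $i\le j$. Then $\opt(s^v)\ge N$.

Fix a ranking. Let $\nu_v$ be the length of its longest prefix that is
conflict-free for $s^v$. At the first rejection, some commodity $i\le j$ has
fewer than $\lambda^m$ units left, and every bid needs at least one of them. So
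the greedy algorithm obtains at most $\nu_v+\lambda^m$ at $s^v$.

Given $\nu\ge1$, we count the vectors $v$ with $\nu_v\ge\nu$, assuming that
there is one. Let $Q_i$ be the number of units of commodity $i$ requested by
the first $\nu$ bids. The inequality of arithmetic and geometric means, applied
to each $Q_i$, gives $\prod_{i\le j}Q_i\ge\nu^j\lambda^\sigma$. Put
$f_i=\lceil\log_\lambda(Q_i/N)\rceil$. If $\nu_v\ge\nu$, then $v-f$ is a vector
of nonnegative integers whose sum is
\[
\delta=\sigma-\sum_if_i\le j\log_\lambda(N/\nu)=\log_4(N/\nu).
\]
Hence $\nu\le N$. Since $\delta$ does not depend on $v$, the number of such $v$
is at most
\[
\binom{\delta+j-1}{j-1}\le2^{\delta+j-1}\le2^{j-1}\sqrt{N/\nu}.
\]
Summing over $\nu=1,\dots,N$, we get $\sum_v\nu_v\le2^jN$. The values obtained
at the supplies $s^v$ therefore add up to at most
$2^jN+|V|\lambda^m\le(2^j+1)N$.

This holds for every ranking. Consequently, for every random ranking there is a
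$v$ for which the expected value at $s^v$ is at most $(2^j+1)N/|V|$. With
$y=(\log k_j)/j$ we have $m+1\ge\max(1,y/6)\ge(1+y)/7$. The ratio is thus at
least
\[
\frac{(m+1)^{j-1}}{j(2^j+1)}\ge\frac{\Lambda}{7^{j-1}j(2^j+1)}
\ge25^{-n}\Lambda .\qedhere
\]
\end{proof}

The positive result uses a criterion that looks at each bid separately. It
follows the classify-and-randomly-select method~\cite{ABFR}, and its analysis
uses the classical comparison of a greedy knapsack solution with the best
single item~\cite{KPP}. Guessing each quotient $s_i/s_j$ outright would cost a
factor that depends on $\log k_i$, and so on $\log k_1$. We avoid this by
making many guesses at once, and letting each bid use only the guesses near its
own size.

\begin{theorem}
\label{the:randupper}
For all $k_1,\dots,k_n$, there is a random criterion, drawn without knowledge
of the bids, such that sorting any set of bids by it gives a random ranking of
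ratio $25^n\Lambda$.
\end{theorem}
\begin{proof}
The \emph{level} of a bid $a$ is the largest $j$ with $q(a,j)\ge1$. We first
describe a ranking for one level $j$. Put
\[
\lambda=2^j,\qquad h=h_j=2+\lceil(\log k_j)/j\rceil .
\]
For each $i<j$, let $Z_i$ be a random set of powers of $\lambda$, with integer
exponents of either sign. Each power is included with probability $1/h$, and
all these choices are independent. The \emph{cost} $c(a)$ of a bid of level $j$
is the largest among $q(a,j)$ and the quotients $q(a,i)/z$, for $i<j$ and
$z\in Z_i$, that satisfy
\begin{equation}
\label{eq:window}
1<q(a,i)/z\le\lambda k_j .
\end{equation}
For given $a$ and $i$, at most $h-1$ powers of $\lambda$
satisfy~(\ref{eq:window}). We rank the bids of level $j$ first, by decreasing
$p(a)/c(a)$, and the other bids after them.

Fix a supply $s$, and let $\beta_j$ be the random value obtained with this
ranking. Call a bid \emph{feasible} if it is conflict-free on its own. Let $P$
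be the highest price of a feasible bid, or $0$ if there is none. Let $\OP_j$ be
the set of bids of level $j$ in a fixed optimal solution. We shall show that
\begin{equation}
\label{eq:level}
p(\OP_j)\le C_j\,(\mathbb E\beta_j+P),\qquad
C_j=(j2^j+1)(e\,h_j)^{j-1}.
\end{equation}
We may assume that $s_j\ge1$, since otherwise $\OP_j$ is empty. Define the
\emph{load} of a feasible bid $a$ of level $j$ by
\[
L(a)=s_j\max\{q(a,i)/s_i:\ i\le j,\ s_i>0\},
\]
so that $1\le q(a,j)\le L(a)\le k_j$.

For each $i<j$ with $s_i>0$, let $z_i$ be the largest power of $\lambda$ that
does not exceed $s_i/s_j$. Let $\mathcal E$ be the event that $z_i\in Z_i$ for
all these $i$. Its probability is at least $h^{-(j-1)}$. For every feasible bid
$a$ of level $j$,
\[
s_j\,q(a,i)/s_i\le q(a,i)/z_i\le\lambda L(a)\le\lambda k_j .
\]
On $\mathcal E$, each quotient $q(a,i)/z_i$ is thus either at most $1$ or
counted in the cost. Hence $c(a)\ge L(a)$ for all these bids. If, moreover, no
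$Z_i$ has an element other than $z_i$ that satisfies~(\ref{eq:window}) for $a$,
then $c(a)\le\lambda L(a)$. For any one such $a$, this has probability at least
$(1-1/h)^{(h-1)(j-1)}\ge e^{-(j-1)}$, given $\mathcal E$. So the random set
$W=\{a\in\OP_j: c(a)\le\lambda L(a)\}$ satisfies
\begin{equation}
\label{eq:W}
\mathbb E[\,p(W)\mid\mathcal E\,]\ge e^{-(j-1)}p(\OP_j).
\end{equation}

We claim that, on $\mathcal E$,
\begin{equation}
\label{eq:knap}
p(W)\le\beta_j+j\lambda(\beta_j+P).
\end{equation}
This is clear if all feasible bids of level $j$ are accepted. Otherwise let $b$
be the first of them to be rejected, let $G$ be the set of bids accepted before
$b$, and put $\theta=p(b)/c(b)$. The set $G\cup\{b\}$ consists of feasible bids
of level $j$ and is not conflict-free. Its total load, and hence its total
cost, exceeds $s_j$. It follows that $\beta_j+P\ge\theta s_j$. A bid
$a\in W\setminus G$ does not precede $b$, so
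$p(a)\le\theta\,c(a)\le\theta\lambda L(a)$. The total load of $\OP_j$ is at most
$js_j$, because $\OP_j$ is conflict-free. Thus
$p(W\setminus G)\le j\lambda\theta s_j$, which proves~(\ref{eq:knap}).

Since $\mathbb E[\beta_j\mid\mathcal E]\le h^{j-1}\mathbb E\beta_j$,
inequalities~(\ref{eq:W}) and~(\ref{eq:knap}) give~(\ref{eq:level}).

Finally, put $C=\sum_jC_j$. With probability $1/2$ we sort by decreasing price,
and obtain at least $P$. With probability $C_j/(2C)$ we use the ranking for
level $j$. By~(\ref{eq:level}), the expected value is at least
\[
\frac1{2C}\sum_jC_j\,(P+\mathbb E\beta_j)\ge\frac{\opt(s)}{2C}.
\]
We have $h_j\le3(1+(\log k_j)/j)$, $j2^j+1\le3^j$ and $9e<25$. Therefore
$2C\le6\Lambda\sum_{j=1}^n25^{j-1}\le25^n\Lambda$.
\end{proof}

\begin{corollary}
\label{co:rand}
For every fixed $n$, $R=\Theta\bigl(\max_j(1+\log k_j)^{j-1}\bigr)$, with
constants that depend only on $n$.
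\end{corollary}

For fixed $n$, then, a random ranking gains at most a constant factor from
seeing the other bids. With many commodities, randomness itself can lose almost
all of its advantage.

\begin{proposition}
\label{pr:many}
If every commodity has at least $M\ge4$ units and $n\ge\log M$, then
$R\ge\lfloor\sqrt M\rfloor/2$.
\end{proposition}
\begin{proof}
Put $N=\lfloor\sqrt M\rfloor$. As $n\ge2$, we have
$\binom n{\lfloor n/2\rfloor}\ge2^{n/2}\ge N$. Choose $N$ distinct sets of
$\lfloor n/2\rfloor$ commodities. For each chosen set $J$, include $N$ bids of
price $1$, said to be of type $J$. Each requests $N$ units of every commodity in
$J$ and one unit of every other commodity. The supply $s^J$ has $N^2$ units of
each commodity in $J$ and $N$ units of each other one. Thus $\opt(s^J)=N$.

Given a random ranking, choose $J$ so that the first bid has type $J$ with
probability at most $1/N$. At $s^J$, a first bid of a type $J'\ne J$ is accepted
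and exhausts a commodity of $J'\setminus J$, after which no bid fits. The
expected value is therefore at most $2$.
\end{proof}

In particular, for $\lceil\log M\rceil$ commodities with $M$ units each,
$R=\Omega(\sqrt{k/\log k})$. There the deterministic criterion~(\ref{eq:GL}) is
within a factor $O(\sqrt{\log k})$ of the best random guarantee.

\section{Practical considerations for branch-and-bound}
\label{sec:pract}
The waiting rule looks only at the bids not yet listed. Every suffix of its
ranking is therefore a ranking that the rule may produce for the bids of that
suffix. Consider a search that decides on the bids in this order. At any node
the undecided bids form a suffix and the unallocated units form a supply. If
the greedy completion adds $\beta$, then by Theorem~\ref{the:detupper} no
completion adds more than $(18\rho+9)\beta$. No sorting is needed after the
root.

For $B$ bids, once $\rho$ and the numbers in~(\ref{eq:score}) are available, the
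ranking takes $O(B^2)$ arithmetic operations and comparisons. One keeps, for
each bid, the total price of the unlisted bids that undercut it. The random
criterion needs only those choices that concern the powers
in~(\ref{eq:window}).

One might hope to do better by choosing the next bid according to which of the
earlier ones fitted, as the adaptive policies of~\cite{DKMS,KSF} do. All three
lower bounds hold for such policies too. The proofs of
Theorem~\ref{the:detlower} and Proposition~\ref{pr:many} use only the first bid
tried. That of Theorem~\ref{the:randlower} uses only the order followed up to
the first rejection.

Our results are worst-case statements about the value of greedy solutions. They
give no bound on the number of nodes that a search visits, and we have run no
experiments. With the constants proved here, $18\rho+9$ is below $\sqrt k$ only
when one commodity holds nearly all the units.

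\section{Conclusions and further work}
\label{sec:conc}
We determined the cost of ranking the bids only once. The answer is exact up to
absolute constants for deterministic rankings, and up to constants depending on
the number of commodities for random ones. Three questions remain:
\begin{itemize}
\item find the leading constant of $D$, already for two commodities with $m$
units each, where the example of Section~\ref{sec:rule} and~\cite{GL} give
$\sqrt m\le D\le\sqrt{2m}$,
\item close the gap of $2^{O(n)}$ in the bounds on $R$, and
\item determine the best ratio when a small number of rankings is prepared in
advance and the best of their greedy solutions is kept.
\end{itemize}

\begin{thebibliography}{9}
\bibitem{ABFR}
B.~Awerbuch, Y.~Bartal, A.~Fiat, and A.~Ros\'en.
Competitive non-preemptive call control.
In \emph{Proc.\ SODA}, 1994.

\bibitem{DKMS}
Y.~Disser, M.~Klimm, N.~Megow, and S.~Stiller.
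Packing a knapsack of unknown capacity.
\emph{SIAM J.\ Discrete Math.}, 31(3):1477--1497, 2017.
Numbering as in arXiv:1307.2806.

\bibitem{GL}
R.~Gonen and D.~Lehmann.
Optimal solutions for multi-unit combinatorial auctions: branch and bound
heuristics.
In \emph{Proc.\ ACM EC}, 2000. arXiv:cs/0202032.

\bibitem{KMS}
N.~Kakimura, K.~Makino, and K.~Seimi.
Computing knapsack solutions with cardinality robustness.
\emph{Japan J.\ Indust.\ Appl.\ Math.}, 29, 2012.

\bibitem{KSF}
Y.~Kawase, H.~Sumita, and T.~Fukunaga.
Submodular maximization with uncertain knapsack capacity.
\emph{SIAM J.\ Discrete Math.}, 33(3), 2019. arXiv:1803.02565.

\bibitem{KPP}
H.~Kellerer, U.~Pferschy, and D.~Pisinger.
\emph{Knapsack Problems}. Springer, 2004.

\bibitem{KT}
Y.~Kobayashi and K.~Takazawa.
Randomized strategies for cardinality robustness in the knapsack problem.
\emph{Theoret.\ Comput.\ Sci.}, 699, 2017.

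\bibitem{LOS}
D.~Lehmann, L.~I. O'Callaghan, and Y.~Shoham.
Truth revelation in approximately efficient combinatorial auctions.
\emph{J.\ ACM}, 49(5):577--602, 2002.

\bibitem{MM}
N.~Megow and J.~Mestre.
Instance-sensitive robustness guarantees for sequencing with unknown packing
and covering constraints.
In \emph{Proc.\ ITCS}, 2013.
\end{thebibliography}
\end{document}
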